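\documentclass[12pt,a4paper]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eu}{\mathrm{eu}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Superpolynomial Convergence of Regress-Later Estimates for High-Dimensional Bermudan Max-Calls\\ with Few Asset Types}
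\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Options with early exercise on many assets are usually valued by Least Squares Monte Carlo. Over a single period, the Regress-Later variant of this method can beat the Monte Carlo rate because its regression is free of noise. We show that this advantage can survive both early exercise and high dimension. We consider the Bermudan max-call with a fixed number of exercise dates on $d$ Black--Scholes assets, which are independent or share one factor. The parameters lie in fixed ranges, the assets belong to a fixed number of types with common dynamics, and the dividend yields are positive and below an explicit threshold. This covers the standard symmetric benchmark. We construct a Regress-Later estimator, with importance-sampled regression points, that attains root mean-square error $\eps$ with $O(d^{1+\gamma}\eps^{-\gamma})$ expected operations in exact real arithmetic, for every $\gamma>0$. No regularity of the value function or of the exercise boundary is assumed. The constants are large, and we make no claim about practical running times.
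\end{abstract}

\section{Introduction}\label{sec:intro}

Least Squares Monte Carlo (LSMC) is the standard method for valuing early exercise rights on several assets; see \citet{LS} and \citet{TvR}. In its usual form, Regress-Now, simulated future values are regressed on functions of the present state. \citet{GY} proposed Regress-Later, in which the regressors are functions of the future state whose conditional expectations are known. \citet{BPS} observed that the only error term in this regression is the approximation error. For one period and a smooth payoff on a compact interval they obtained a mean-square error of almost $N^{-2}$ from $N$ samples, whereas Regress-Now cannot improve on $N^{-1}$. They also pointed to a second advantage. A payoff on $d$ assets often depends on a single characteristic of the prices, although its conditional expectation depends on all $d$ of them. Regress-Later then has to approximate a function of one variable only.

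Early exercise puts both advantages in doubt. One date before maturity, the function to be regressed is the maximum of the payoff and the continuation value. It depends on all $d$ prices and has a kink along an unknown hypersurface. So it is not clear that Regress-Later can beat the Monte Carlo rate on the high-dimensional stopping problems for which LSMC is mainly used.

We briefly review what is known. \citet{BP} analyse Regress-Later over several periods and obtain a sampling error of the Monte Carlo order. For a single integral, regression gives faster rates \citep{Nak,PS,KNS}, but on classes of fixed smoothness the gain in the exponent is of order $1/d$. For a fixed number of exercise dates, nested multilevel estimators reach accuracy $\eps$ with about $\eps^{-2}$ simulations in any dimension \citep{MUSE,SW}, and a quantum algorithm needs about $\eps^{-1}$ \citep{SWB}. Neural networks of size polynomial in $d$ and $1/\eps$ can represent the value functions \citep{Gonon}, but this does not bound the cost of finding them. The closest result to ours is that of \citet{EGJS}. They approximate the price of the \emph{European} option on the maximum of independent assets by networks of size $O(d^{2+\gamma}\eps^{-\gamma})$, starting from a one-dimensional integral formula. No such formula is available under early exercise.

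Here we treat the Bermudan max-call, the customary test contract for high-dimensional methods \citep{AB,BCJ,BEST}. Its payoff depends on one characteristic, the largest price. We work in a Black--Scholes model with bounded parameters, a fixed number of exercise dates and a fixed number of asset types. The dividend yields are positive but not too large. We show that Regress-Later converges faster than every power of $N$ and that accuracy $\eps$ costs $O(d^{1+\gamma}\eps^{-\gamma})$ real operations for every $\gamma>0$. To our knowledge, no earlier classical algorithm for this contract has been shown to improve on the exponent $2$ of $1/\eps$ at a cost polynomial in $d$.

The proof has two main parts. First, at most one asset is worth exercising in any state, so the kink splits into $d$ pieces, each of which is crossed transversally by one asset price. Integrating out that price leaves a function that is analytic in all log-prices simultaneously, on a strip of width of order $1/\sqrt{\log d}$. Only a constant factor of this width is lost per exercise date. Second, a symmetric analytic function hardly depends on a coordinate that has many other coordinates nearby, and very unlikely values of a coordinate do not matter. Hence only a narrow range of values needs a fine resolution. This leads to a sieve of dimension $(d/\eps)^{o(1)}$ whose conditional expectations are explicit.

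Several ingredients are borrowed. \citet{BD} showed, in continuous time, that a max-call is not exercised when the two largest prices tie. Smoothing a kink by integrating out one variable is used for European payoffs by \citet{BST} and \citet{GKLS}. \citet{BDOT} showed that permutation symmetry turns exponential convergence in the total degree into superpolynomial convergence in the number of terms. We use their idea of counting symmetrized products, but need a different sieve because our strip shrinks with $d$. The sampling measure is that of \citet{CM}. The comparison that allows unequal initial prices is a weak form of a bound of \citet{HNW}.

Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:rates} states and proves the main theorem, and Section \ref{sec:sieve} constructs the sieve. Section \ref{sec:conclusion} discusses what remains open. All lemmas are proved in the appendix.

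\section{Mathematical Model for the Max-Call and for Regress-Later}\label{sec:model}

We choose units so that the strike is $1$ and the exercise dates are $1,\dots,T$. Let $d,T\ge2$ and let $W_0,\dots,W_d$ be independent Brownian motions under the pricing measure. The price of asset $i$ is $e^{X_i(t)}$, where
\[
X_i(t)=Y_i(t)+\beta_iY_0(t),\qquad Y_i(t)=X_i(0)+\mu_it+\sigma_iW_i(t),\qquad Y_0(t)=W_0(t),
\]
and $\mu_i=r-q_i-(\sigma_i^2+\beta_i^2)/2$. Here $r$ is the interest rate and $q_i$ is the dividend yield per period. The assets are independent if all $\beta_i$ vanish. We call $(q_i,\sigma_i,\beta_i)$ the \emph{type} of asset $i$. Assets of the same type may have different initial prices. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\begin{assumption}\label{as:bounds}
For some $R\ge1$ we have $r\in[0,R]$ and, for all $i$, $q_i,\sigma_i\in[1/R,R]$ and $|\beta_i|,|X_i(0)|\le R$.
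\end{assumption}

\begin{assumption}\label{as:div}
$\max_iq_i\le\log\big(2\Phi(\min_i\sigma_i/\sqrt2)\big)$.
\end{assumption}

\begin{assumption}\label{as:types}
There are at most $k$ different types.
\end{assumption}

The yields $q_i$ are proportional to the time between exercise dates and the volatilities $\sigma_i$ to its square root. Assumption \ref{as:div} therefore holds whenever the dates are close enough together.

\begin{example}{\it (The symmetric benchmark)}
The test case of \citet{AB} has independent assets with yearly volatility $20\%$ and yearly dividend yield $10\%$, and three exercise dates per year. Here $k=1$. The two sides of Assumption \ref{as:div} are about $0.033$ and $0.063$, for every $d$.
\end{example}

Throughout, $c$ and $C$ denote positive constants that depend only on $R$, $k$ and $T$ and may change from line to line.

\subsection{The max-call}

For a function of $y=(y_0,\dots,y_d)$, let $P_j^\tau$ denote averaging over the increment of $Y_j$ during a time $\tau$, with the other coordinates held fixed. Put $P^\tau=\prod_{j=0}^dP_j^\tau$ and $P_{-i}^\tau=\prod_{j\ne i}P_j^\tau$. We regard a function of the log-prices $x\in\RR^d$ as a function of $y$ through $x_i=y_i+\beta_iy_0$. All these operators map functions of $x$ to functions of $x$.

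The payoff is $g(x)=(\max_ie^{x_i}-1)^+$. The value functions $V_t$ and the continuation values $Q_t$ are given by
\[
V_T=g,\qquad Q_t=e^{-r}P^1V_{t+1},\qquad V_t=\max(g,Q_t),\qquad t<T.
\]
The price of the option is $Q_0(Y(0))$. For $1\le t<T$ we introduce the gain from exercising into asset $i$ and a smoothed version of its positive part,
\[
H_{t,i}(x)=e^{x_i}-1-Q_t(x),\qquad U_{t,i}=P_i^{1/2}\big(H_{t,i}^+\big).
\]

\begin{lemma}\label{lem:real}
Let Assumptions \ref{as:bounds} and \ref{as:div} hold and let $1\le t<T$.
\begin{enumerate}
\item[(a)] $Q_t$ is nondecreasing and $e^{-q_i}$-Lipschitz as a function of $e^{x_i}$. Moreover, $0\le Q_t(x)\le\sum_ie^{x_i}$ and $1+Q_t(x+v)\le e^{\|v\|_\infty}(1+Q_t(x))$.
\item[(b)] For each $x$, at most one of the numbers $H_{t,i}(x)$ is positive. Hence $V_t=Q_t+\sum_iH_{t,i}^+$.
\item[(c)] For each $x$, at most $C$ indices $i$ satisfy $e^{x_i+2}\ge1+Q_t(x)$.
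\end{enumerate}
\end{lemma}

Iterating part (b) gives $Q_t=Q_t^\eu+D_t$. Here $Q^\eu_t=e^{-r(T-t)}P^{T-t}g$ is the European value and
\begin{equation}\label{eq:premium}
D_t=\sum_{s\in\mathbb N:\,t<s<T}e^{-r(s-t)}P^{s-t-1/2}\sum_{i=1}^dP_{-i}^{1/2}U_{s,i}
\end{equation}
is the early exercise premium. We also use \eqref{eq:premium} to define $D_{1/2}$.

\subsection{Regress-Later}\label{sec:algorithm}

The estimator depends on an integer $n\ge\log d$, which controls the accuracy. It is trained in a model in which each $Y_i(0)$, $i\ge1$, is drawn independently and uniformly from the list of initial log-prices of the assets of the same type. Let $\pi_t$ be the law of $Y(t)$ in this training model. It is a product measure, and coordinates of the same type have the same law. Let $\pi_{t,i}$ be obtained from $\pi_t$ by taking the $i$th factor at time $t-1/2$.

Let $\pi$ be one of these measures. Let $\mathcal S\subset L_2(\pi)$ be a space that contains the constants and has the orthonormal basis $\mathbf e=(e_1,\dots,e_K)^\top$. Put
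\begin{equation}\label{eq:N}
\omega=|\mathbf e|^2/K,\qquad N=\lceil8K(2n+\log K)\rceil,
\end{equation}
and draw $y^1,\dots,y^N$ independently from the probability measure $\omega\dd\pi$. For a function $f$, let $\mathcal Rf$ be the element $h\in\mathcal S$ that minimizes $\sum_{l=1}^N(f(y^l)-h(y^l))^2/\omega(y^l)$. We set $\mathcal Rf=0$ instead if the matrix
\[
\widehat G=\frac1N\sum_{l=1}^N\frac{\mathbf e(y^l)\mathbf e(y^l)^\top}{\omega(y^l)}
\]
has an eigenvalue at most $1/2$. Every regression uses a new sample. The spaces $\mathcal S$ consist of piecewise polynomials and are constructed in Section \ref{sec:sieve}.

For $t=T-1,\dots,1$ we carry out the following steps.
\begin{enumerate}
\item Define $\widehat D_t$ by \eqref{eq:premium} with $\widehat U_{s,i}$ in place of $U_{s,i}$. Put $\widehat Q_t=\widehat Q_t^\eu+\widehat D_t$, where $\widehat Q^\eu_t$ is a quadrature approximation of the European value.
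\item For one asset $i$ of each type, compute $\widehat H_{t,i}=\mathcal R(e^{x_i}-1-\widehat Q_t)$ with respect to $\pi_t$.
\item For the same assets, compute $\widehat U_{t,i}=\mathcal R(\mathcal I_i\widehat H_{t,i})$ with respect to $\pi_{t,i}$. Here $\mathcal I_ih$ is the one-dimensional integral $P_i^{1/2}(h^+)$, evaluated in closed form after the zeros of $h$ in $y_i$ have been located by bisection.
\item Obtain $\widehat U_{t,j}$ for every other asset $j$ of the type of $i$ by interchanging $y_i$ and $y_j$.
\end{enumerate}
Finally, Step 1 with $t=0$ gives the price estimate $\widehat Q_0(Y(0))$. The accuracy of $\widehat Q_t^\eu$ and $\mathcal I_i$ is specified in Lemma \ref{lem:cost}.

In both regressions the response is a function of the regression point, so there is no projection error. The conditional expectations in \eqref{eq:premium} are applied exactly to the basis functions. These are the defining features of Regress-Later. We depart from \citet{BPS} by weighting the sample and by integrating across the kink before regressing.

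\section{Convergence Rates for Regress-Later with Early Exercise}\label{sec:rates}

We measure cost in the real-number model. An arithmetic operation, a comparison, an evaluation of $\exp$, $\log$, $\Phi$ or $\Phi^{-1}$, and a draw of a uniform random number each cost one unit. Let $\widehat\tau$ be the first date $t\in\{1,\dots,T-1\}$ with $g(X(t))\ge\widehat Q_t(Y(t))$, and let $\widehat\tau=T$ if there is none. The path used here is independent of the regression samples.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:bounds}--\ref{as:types} hold. There are constants $C_1$ and $C_2$, depending only on $R$, $k$ and $T$, with the following property. For all $d\ge2$ and $\eps\in(0,1)$, the estimator with $n=\lceil C_1\log(d/\eps)\rceil$ satisfies
\[
\EE\Big[\big(\widehat Q_0(Y(0))-Q_0(Y(0))\big)^2\Big]\le\eps^2,\qquad
\EE\big[e^{-r\widehat\tau}g(X(\widehat\tau))\big]\ge Q_0(Y(0))-\eps .
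\]
It uses at most $2kT$ regressions, each with
\[
K\le N\le\exp\big(C_2n^{4/5}\log n\big).
\]
Its expected total cost is at most $d\exp(C_2n^{4/5}\log n)$. In particular, for every $\gamma>0$ the cost is at most $C_\gamma d^{1+\gamma}\eps^{-\gamma}$, where $C_\gamma$ depends only on $\gamma$, $R$, $k$ and $T$.
\end{theorem}

\begin{remark}
The proof gives a root mean-square error of at most $Cd^Ce^{-n}$ for every $n\ge\max(C,\log d)$. Thus, once a budget of $N$ points per regression allows such an $n$, it yields a mean-square error of at most
\[
Cd^C\exp\big(-c(\log N/\log\log N)^{5/4}\big).
\]
The dimension enters only through the polynomial factor.
\end{remark}

The proof uses the next three lemmas and two properties of the sieve, Lemmas \ref{lem:sieve} and \ref{lem:cost}. The first lemma supplies the regularity. It does not need Assumption \ref{as:types}, and its constants do not depend on $k$.

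\begin{lemma}\label{lem:analytic}
Let Assumptions \ref{as:bounds} and \ref{as:div} hold. There is $c_0\in(0,1)$, depending only on $R$ and $T$, such that all $H_{t,i}$ and $U_{t,i}$ extend holomorphically to
\[
\big\{y\in\CC^{d+1}:\|\im y\|_\infty<c_0/\sqrt{\log d}\big\}.
\]
On this set they are bounded in modulus by $Cd\,e^{(1+R)\|\re y\|_\infty}$.
\end{lemma}

The second lemma is where the absence of noise is used. It is a version of a result of \citet{CM}.

\begin{lemma}\label{lem:ls}
For every $f\in L_2(\pi)$,
\[
\EE\|\mathcal Rf-f\|^2_{L_2(\pi)}\le2\dist(f,\mathcal S)^2+e^{-2n}\|f\|^2_{L_2(\pi)} .
\]
\end{lemma}

The third lemma leads from the training model back to the given initial prices.

\begin{lemma}\label{lem:transfer}
Let Assumptions \ref{as:bounds} and \ref{as:types} hold and let $1/2\le t\le T$. If $f$ is invariant under permutations of assets of the same type, then $\EE|f(Y(t))|\le Cd^C\|f\|_{L_2(\pi_t)}$, where $Y$ starts from the given initial values.
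\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $n\ge\max(C,\log d)$. We write $\|\cdot\|$ for the $L_2$-norm with respect to the relevant training law and all regression samples. Let $F$ be one of the functions $H_{t,i}$ and $U_{t,i}$. It is invariant under the type-preserving permutations that fix $i$. Lemmas \ref{lem:analytic} and \ref{lem:sieve} give $\|F\|\le Cd^2$ and $\dist(F,\mathcal S)\le Cde^{-n}$. Let $f$ be a random function that is independent of the sample used by $\mathcal R$. Applying Lemma \ref{lem:ls} conditionally on $f$, we obtain
\begin{equation}\label{eq:step}
\|\mathcal Rf-F\|\le C\big(\|f-F\|+d^2e^{-n}\big).
\end{equation}

Put $\Delta_t=\|\widehat D_t-D_t\|$. By Lemma \ref{lem:cost}, $\|\widehat Q_t-Q_t\|\le\Delta_t+Cde^{-n}$. Hence \eqref{eq:step} gives $\|\widehat H_{t,i}-H_{t,i}\|\le C(\Delta_t+d^2e^{-n})$. Taking positive parts does not increase distances, and $P_i^{1/2}$ is a contraction from $L_2(\pi_t)$ to $L_2(\pi_{t,i})$. So, by Lemma \ref{lem:cost} again,
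\[
\|\mathcal I_i\widehat H_{t,i}-U_{t,i}\|\le\|\widehat H_{t,i}-H_{t,i}\|+e^{-n}\|\widehat H_{t,i}\| .
\]
A second use of \eqref{eq:step} yields $\|\widehat U_{t,i}-U_{t,i}\|\le C(\Delta_t+d^2e^{-n})$. By symmetry this holds for every asset $i$. The operators in \eqref{eq:premium} are contractions between the corresponding training spaces. Therefore
\[
\Delta_t\le Cd\sum_{s\in\mathbb N:\,t<s<T}\big(\Delta_s+d^2e^{-n}\big),\qquad t=\tfrac12,1,2,\dots,T-1,
\]
and backward induction gives $\Delta_t\le Cd^{T+1}e^{-n}$.

The functions $\widehat D_t-D_t$ and $\widehat Q_t-Q_t$ are invariant under all type-preserving permutations, and $\widehat D_0-D_0=e^{-r/2}P^{1/2}(\widehat D_{1/2}-D_{1/2})$. We apply Lemma \ref{lem:transfer} conditionally on the regression samples and use Lemma \ref{lem:cost} for $\widehat Q_0^\eu$. This shows that the root mean-square error of the price is at most $Cd^Ce^{-n}$. The same bound follows for $\EE|(\widehat Q_t-Q_t)(Y(t))|$, $1\le t<T$.

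Let $\widehat V_t$ be the value of following the estimated exercise rule from date $t$ on, so that $\widehat V_t\le V_t$ and $\widehat V_T=V_T$. Where the rule stops, $V_t-g\le|\widehat Q_t-Q_t|$. Where it continues, $V_t-Q_t\le|\widehat Q_t-Q_t|$. In both cases
\[
V_t-\widehat V_t\le|\widehat Q_t-Q_t|+e^{-r}P^1(V_{t+1}-\widehat V_{t+1}).
\]
So the expected loss of $\widehat\tau$ is also at most $Cd^Ce^{-n}$. This quantity is at most $\eps$ if $C_1$ is large enough.

The bounds on $K$ and $N$ follow from Lemma \ref{lem:sieve} and \eqref{eq:N}. Given its data, a regression needs $O(NK^2)$ operations, including the eigenvalue test, which can be done by a Cholesky factorization. Lemma \ref{lem:cost} bounds the cost of each data point, and the bound on the total cost follows. The last assertion holds because $n^{4/5}\log n=o(n)$.
\end{proof}

\section{Symmetrized Piecewise Polynomials as Sieves}\label{sec:sieve}

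Fix $t$ and $i$, and let $\pi$ be $\pi_t$ or $\pi_{t,i}$. We split the coordinates into at most $k+2$ \emph{blocks}: $\{0\}$, $\{i\}$ and, for each type, the assets of that type other than $i$. The sieve $\mathcal S$ is the tensor product of one space for each nonempty block.

Consider a block with $m$ coordinates, which we number $1,\dots,m$. Under $\pi$ they are independent with a common density $w$. This density is an average of at most $d$ normal densities, with a common variance in $[c,C]$ and means in $[-C,C]$. Put
\[
\delta=c_0/\sqrt n,\qquad a=n^{1/5},\qquad p=\lceil12n/a\rceil,
\]
and let $C_0$ be a sufficiently large constant. Choose $L\in[C_0\sqrt n,C_0\sqrt n+1]$ so that $[-L,L]$ is a union of intervals of length $\delta$ centred at multiples of $\delta$. We call these intervals \emph{cells} and distinguish three kinds.
\begin{itemize}
\item The \emph{bulk} $\mathcal B$ is the largest interval that contains $0$, is a union of cells, and satisfies $mw\ge e^a$ throughout. It is empty if there is no such interval.
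\item The \emph{edge cells} are the other cells within distance $C_0\sqrt a$ of $\mathcal B\cup\{0\}$.
\item The remaining cells are \emph{outer cells}.
\end{itemize}

Let $\mathcal H_1$ consist of the functions that are polynomials of degree at most $3n$ on each cell and are constant on the complement of $[-L,L]$. Let $\mathcal H_0\subset\mathcal H_1$ be spanned by the constants, the indicator of $\mathcal B$, and the polynomials of degree at most $\lceil a\rceil$ on a single edge cell, extended by zero. Choose functions $\psi_0=1,\psi_1,\dots,\psi_{J_1}$, orthonormal in $L_2(w)$, that span $\mathcal H_1$ and such that $\psi_0,\dots,\psi_{J_0}$ span $\mathcal H_0$. Then
\[
J_0\le Ca^{3/2}\sqrt n=Cn^{4/5},\qquad J_1\le Cn^2 .
\]

For a multi-index $\nu=(\nu_1,\dots,\nu_{J_1})$, define the symmetrized product $S_\nu$ by
\begin{equation}\label{eq:generating}
\prod_{j=1}^m\Big(1+\sum_{l=1}^{J_1}z_l\psi_l(y_j)\Big)=\sum_\nu z^\nu S_\nu(y_1,\dots,y_m).
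\end{equation}
The $S_\nu$ are orthogonal and their squared norms are multinomial coefficients. We call $\nu$ \emph{admissible} if
\[
\sum_l\nu_l\le\min(m,n^3)\qquad\text{and}\qquad\sum_{l>J_0}\nu_l<p .
\]
The space of the block is spanned by the $S_\nu$ with admissible $\nu$. Thus a basis function may have many factors from the small space $\mathcal H_0$, but only few from the rest of $\mathcal H_1$.

\begin{lemma}\label{lem:sieve}
Let Assumptions \ref{as:bounds} and \ref{as:types} hold and let $n\ge\max(C,\log d)$. Then $\log\dim\mathcal S\le Cn^{4/5}\log n$. Suppose that $F$ is invariant under permutations within each block and extends holomorphically to $\{\|\im y\|_\infty<\delta\}$, with $|F(y)|\le e^{(1+R)\|\re y\|_\infty}$. Then $\dist(F,\mathcal S)\le Ce^{-n}$ in $L_2(\pi)$.
\end{lemma}

Although $S_\nu$ can be a sum of a very large number of products, \eqref{eq:generating} allows all computations to be done in time linear in $d$.

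\begin{lemma}\label{lem:cost}
Under the assumptions of Lemma \ref{lem:sieve}, the approximations $\widehat Q_t^\eu$ and $\mathcal I_i$ can be chosen so that $\widehat Q_t^\eu$ is invariant under type-preserving permutations and
\[
|\widehat Q_t^\eu(x)-Q_t^\eu(x)|\le e^{-n}e^{2\|x\|_\infty},\qquad
\|\mathcal I_ih-P_i^{1/2}(h^+)\|_{L_2(\pi_{t,i})}\le e^{-n}\|h\|_{L_2(\pi_t)}
\]
for all $x$ and all $h$ in the sieve of Step 2. Let $K$ be the largest dimension of the sieves. Each of the following tasks has expected cost at most $d(Kn)^C$: constructing the bases, drawing one point from $\omega\dd\pi$, and evaluating $\mathbf e$, $\widehat Q_t$ or $\mathcal I_ih$ at one point.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{as:bounds}--\ref{as:types} and for a fixed number of exercise dates, Regress-Later values the Bermudan max-call at a cost that is almost linear in the number of assets and grows more slowly than any power of $1/\eps$. The one-dimensional structure of the payoff remains useful after early exercise, because each piece of the kink can be removed by a one-dimensional integral. What is left can be approximated in a small sieve, and the noiseless regression attains the accuracy of that sieve.

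The result is asymptotic. Its constants are large and grow quickly with $T$, and we have not studied rounding errors. It does not cover continuous exercise or dividend yields that violate Assumption \ref{as:div}. Lemma \ref{lem:analytic} holds when every asset has its own parameters, but our sieve needs a bounded number of types. Whether the same cost can be attained without that restriction is open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:real}]
The payoff is nondecreasing and $1$-Lipschitz in each $e^{x_i}$, and it satisfies the two inequalities of (a) in place of $Q_t$. These properties are preserved by maxima. Put $\xi=X(1)-X(0)$. We have $e^{-r}\EE e^{\xi_i}=e^{-q_i}<1$ and
\[
1+Q_t=(1-e^{-r})+e^{-r}P^1(1+V_{t+1}).
\]
So the properties pass from $V_{t+1}$ to $Q_t$, with Lipschitz constant $e^{-q_i}$. This proves (a). The same identity gives
\begin{equation}\label{eq:lower}
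1+Q_t(x)\ge e^{-r}\,\EE\max_ie^{x_i+\xi_i}.
\end{equation}

For $i\ne j$, the standard deviation $v$ of $\xi_i-\xi_j$ is at least $\sqrt2\min_l\sigma_l$. The exchange option formula of \citet{Margrabe} and Assumption \ref{as:div} give
\[
e^{-r}\EE\max(e^{\xi_i},e^{\xi_j})\ge e^{-\max_lq_l}\,2\Phi(v/2)\ge1 .
\]
If both $e^{x_i}$ and $e^{x_j}$ exceeded $1+Q_t(x)$, this would contradict \eqref{eq:lower}. Since $Q_t\ge0$, we have $V_t=Q_t+\max_iH_{t,i}^+$, and (b) follows.

Let $I$ be the set of indices in (c), and suppose that it is not empty. By \eqref{eq:lower} and Jensen's inequality,
\[
e^{r+2}\ge\EE\max_{i\in I}e^{\xi_i}\ge c\exp\Big(\EE\max_{i\in I}\sigma_iW_i(1)\Big).
\]
The right-hand side tends to infinity with $|I|$, uniformly over $\sigma_i\in[1/R,R]$. Hence $|I|\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
We work with the log-prices. For $0<\theta\le1$ put $\Omega_\theta=\{\zeta\in\CC^d:\|\im\zeta\|_\infty<\theta\}$. Let $s_i=\sigma_i/\sqrt2$ and let $\varphi_i$ be the normal density with mean $\mu_i/2$ and standard deviation $s_i$. For real $u$ and $v$,
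\begin{equation}\label{eq:gauss}
|\varphi_i(u+\ii v)|=e^{v^2/(2s_i^2)}\varphi_i(u),\qquad\varphi_i(u)\le C\int_{u-1}^{u+1}\varphi_i .
\end{equation}
The functions $P^{1/2}V_t$ and $Q_t$ are entire, because they are convolutions of exponentially bounded functions with nondegenerate normal densities. We show by backward induction on $t$ that
\begin{equation}\label{eq:claim}
|P^{1/2}V_t(\zeta)|\le C\,P^{1/2}(1+V_t)(\re\zeta)\quad\text{on }\Omega_\theta,\qquad\theta=c/\sqrt{\log d}.
\end{equation}

\emph{Step 1: maturity.} Let $\alpha$ and $v$ be real, with $|v|\le1/(2+2\sqrt{2\log d})$. Integration along a horizontal line gives $|1-\Phi(\alpha+\ii v)|\le2(1-\Phi(\alpha))$. Integration along a vertical segment gives $|\Phi(\alpha+\ii v)|\le\Phi(\alpha)+2|v|\varphi(\alpha)$. If $\alpha\le\sqrt{2\log d}$, the last term is at most $1-\Phi(\alpha)$, by the Mills ratio bound $\varphi(\alpha)\le(1+\alpha^+)(1-\Phi(\alpha))$. Otherwise it is at most $1/d$. Thus
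\begin{equation}\label{eq:Phi}
|\Phi(\alpha+\ii v)|\le1+1/d .
\end{equation}
Take $d$ such pairs $(\alpha_j,v_j)$ and put $\Sigma=\sum_j(1-\Phi(\alpha_j))$. Then
\[
\Big|1-\prod_j\Phi(\alpha_j+\ii v_j)\Big|\le\min\big(1+e,\;e^{2\Sigma}-1\big)\le C(1-e^{-\Sigma})\le C\Big(1-\prod_j\Phi(\alpha_j)\Big).
\]
We insert this in the formula
\[
P_1^{1/2}\cdots P_d^{1/2}g(\zeta)=\int_0^\infty e^u\Big(1-\prod_j\Phi\Big(\frac{u-\zeta_j-\mu_j/2}{s_j}\Big)\Big)\dd u
\]
and apply $P_0^{1/2}$, which is an average over real translations. This proves \eqref{eq:claim} for $t=T$.

\emph{Step 2: the exercise boundary.} Assume \eqref{eq:claim} for $t+1$. Fix $i$ and write $\zeta=(\zeta_i,\zeta')$. In $Q_t=e^{-r}P^{1/2}(P^{1/2}V_{t+1})$ we can move the imaginary part of $\zeta_i$ into the density $\varphi_i$ of the outer operator. By \eqref{eq:gauss} and \eqref{eq:claim},
\begin{equation}\label{eq:Qbound}
|Q_t(\zeta)|\le C\big(1+Q_t(\re\zeta)\big)\qquad\text{if }|\im\zeta_i|\le1\text{ and }\|\im\zeta'\|_\infty<\theta .
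\end{equation}
The important point is that the strip for $\zeta_i$ does not shrink with $d$.

Write $H(u,\zeta')=H_{t,i}(u,\zeta')$ and $\kappa=1-e^{-1/R}$. For real arguments, Lemma \ref{lem:real}(a) gives $\partial_uH\ge\kappa e^u$, and $H<0$ for $u<0$. So for real $x'$ there is exactly one real zero $u_0=b(x')\ge0$, and it depends continuously on $x'$. At this zero $1+Q_t=e^{u_0}$. By \eqref{eq:Qbound} and Lemma \ref{lem:real}(a), there is a constant $B\ge1$, depending only on $R$ and $T$, such that
\begin{equation}\label{eq:Hbound}
|H(u,\zeta')|\le Be^{u_0}\qquad\text{if }|u-u_0|\le1\text{ and }\|\zeta'-x'\|_\infty<\theta .
\end{equation}
Put $\rho=\kappa/(8B)$. Let $\|\im\zeta'\|_\infty<\rho^2\theta$, $x'=\re\zeta'$ and $|u-u_0|=\rho$. We apply the Schwarz lemma to $\lambda\mapsto H(u,x'+\lambda(\zeta'-x'))$ on $|\lambda|<\rho^{-2}$, and Cauchy's estimates to $H(\cdot,x')$. This gives
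\[
|H(u,\zeta')-H(u,x')|\le2B\rho^2e^{u_0},\qquad|H(u,x')-\partial_uH(u_0,x')(u-u_0)|\le2B\rho^2e^{u_0}.
\]
The sum of these two bounds is $\kappa\rho e^{u_0}/2$, whereas the linear term has modulus at least $\kappa\rho e^{u_0}$. By Rouch\'e's theorem, $H(\cdot,\zeta')$ has exactly one zero $b(\zeta')$ in the disc $|u-u_0|<\rho$, and this zero is simple. The centre of the disc is continuous in $\zeta'$, so the implicit function theorem shows that $b$ is holomorphic on $\{\|\im\zeta'\|_\infty<\rho^2\theta\}$.

\emph{Step 3: the smoothed gain.} The formula
\[
U_{t,i}(\zeta)=\int_{b(\zeta')}^\infty H(u,\zeta')\,\varphi_i(u-\zeta_i)\dd u
\]
extends $U_{t,i}$ holomorphically to $\Omega_{\rho^2\theta}$. We integrate along the segment from $b(\zeta')$ to $u_0$ and then along the real axis. Let $x=\re\zeta$. For real $u\ge u_0$ we have $1+Q_t(u,x')\le e^u$, so $|H(u,\zeta')|\le Ce^u$ by \eqref{eq:Qbound}. By \eqref{eq:Hbound} and \eqref{eq:gauss}, the segment contributes at most $Ce^{u_0}\int_{u_0-2}^{u_0+2}\varphi_i(u-x_i)\dd u$. Therefore
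\begin{equation}\label{eq:Ubound}
|U_{t,i}(\zeta)|\le C\,P_i^{1/2}\Gamma_i(\re\zeta),\qquad\text{where }\Gamma_i(x)=e^{x_i}\Ind\{x_i\ge b(x')-2\}.
\end{equation}

\emph{Step 4: summation over the assets.} If $\Gamma_i(x)>0$, then
\[
e^{x_i+2}\ge1+Q_t(x_i+2,x')\ge1+Q_t(x).
\]
By Lemma \ref{lem:real}(c) this happens for at most $C$ indices. Hence $\sum_i\Gamma_i\le C(1+g)\le C(1+V_t)$. By Lemma \ref{lem:real}(b) and the identity theorem,
\[
P^{1/2}V_t=P^{1/2}Q_t+\sum_iP_{-i}^{1/2}U_{t,i}\qquad\text{on }\Omega_{\rho^2\theta}.
\]
Now \eqref{eq:Qbound} and \eqref{eq:Ubound} give \eqref{eq:claim} for $t$, with $\theta$ replaced by $\rho^2\theta$. Since $\rho$ does not depend on $d$, the induction is complete.

Finally, \eqref{eq:Qbound}, \eqref{eq:Ubound} and Lemma \ref{lem:real}(a) bound $|H_{t,i}|$ and $|U_{t,i}|$ by $Cd\,e^{\|\re\zeta\|_\infty}$. The substitution $\zeta_j=y_j+\beta_jy_0$ gives the lemma.
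\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
The matrix $\widehat G$ has mean $I$ and is a sum of $N$ independent positive semidefinite matrices of norm $K/N$. The matrix Chernoff inequality \citep[Theorem 1.1]{Tropp} states that such a sum has an eigenvalue at most $1/2$ with probability at most $Ke^{-N/(8K)}$. By \eqref{eq:N} this is at most $e^{-2n}$. On that event the error is $\|f\|$.

Let $f^\perp$ be the component of $f$ orthogonal to $\mathcal S$. On the complementary event,
\[
\|\mathcal Rf-f\|^2\le\|f^\perp\|^2+4\Big|\frac1N\sum_{l=1}^N\frac{f^\perp(y^l)\mathbf e(y^l)}{\omega(y^l)}\Big|^2 .
\]
The summands are independent, have mean zero and have second moment $K\|f^\perp\|^2$. Since $4K\le N$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
We follow \citet{HNW}. Consider a type with $m$ assets. Let $w_1,\dots,w_m$ be the densities of the corresponding coordinates of $Y(t)$. Their average $w$ is the training density. The symmetrized joint law has the density
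\[
\Lambda(y)=\frac1{m!}\sum_{\varsigma}\prod_{j=1}^m\frac{w_{\varsigma(j)}(y_j)}{w(y_j)}
\]
with respect to the training law, where $\varsigma$ runs over all permutations. By the symmetry of $f$ and the Cauchy--Schwarz inequality, it suffices to show that $\|\Lambda\|^2\le e(m+1)^C$ for each type.

Expanding the square gives $\|\Lambda\|^2=(m^m/m!)\per G$, where $\per$ is the permanent and $G_{jl}=m^{-1}\int w_jw_l/w$. The matrix $G$ is positive semidefinite and doubly stochastic, so its eigenvalues $\lambda_j$ lie in $[0,1]$. Moreover, $\tr G\le\int\max_jw_j\le C$. Let $Z$ be a circularly symmetric complex normal vector with covariance matrix $G$. Wick's formula and the inequality of arithmetic and geometric means give
\[
\per G=\EE\prod_j|Z_j|^2\le m^{-m}\,\EE|Z|^{2m}.
\]
With $s=m/(m+1)$ we conclude that
\[
\|\Lambda\|^2\le\frac{\EE|Z|^{2m}}{m!}\le s^{-m}\EE e^{s|Z|^2}=s^{-m}\prod_j\frac1{1-s\lambda_j}\le\frac{s^{-m}}{(1-s)^{\tr G}}\le e(m+1)^C.\qedhere
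\]
\end{proof}

The proof of Lemma \ref{lem:sieve} needs the following fact. It says that a symmetric function depends only weakly on a variable that has many close neighbours.

\begin{lemma}\label{lem:neighbours}
Let $b\ge2$ and let $f$ be symmetric and holomorphic on the unit polydisc of $\CC^b$, with $|f|\le1$. If $\|z\|_\infty\le\eta$, where $0<\eta\le1/4$, then $|\partial_1f(z)|\le3/b+16\eta^2$.
\end{lemma}

\begin{proof}
The homogeneous parts $f_l$ of $f$ are symmetric and bounded by $1$ on the closed polydisc. Thus $f_1=\alpha\sum_jz_j$ with $|\alpha|\le1/b$. Write $f_2=\alpha'\sum_jz_j^2+\alpha''\sum_{j\ne l}z_jz_l$. Averaging over $z\in\{-1,1\}^b$ gives $|\alpha'|\le1/b$. Evaluation at $(1,\dots,1)$ then gives $|\alpha''|\le2/(b(b-1))$. Hence $|\partial_1f_2(z)|\le6\eta/b$. For $l\ge3$, Cauchy's estimate gives $|\partial_1f_l(z)|\le(2\eta)^l/\eta$. Adding these bounds proves the lemma.
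\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sieve}]
A block has at most $(n^3+1)^{J_0}(J_1+1)^p$ admissible multi-indices. Since $J_0,p\le Cn^{4/5}$ and there are at most $k+2$ blocks, the bound on the dimension follows.

For each block, extend $\psi_0,\dots,\psi_{J_1}$ to an orthonormal basis of $L_2(w)$. Expand $F$ in the resulting product basis of $L_2(\pi)$. We discard a term if, in some block, it has
\begin{enumerate}
\item[(i)] a factor outside $\mathcal H_1$, or
\item[(ii)] more than $n^3$ nonconstant factors, or
\item[(iii)] at least $p$ factors outside $\mathcal H_0$.
\end{enumerate}
By the symmetry of $F$, the sum of the remaining terms lies in $\mathcal S$. So it suffices to fix a block and to show that each of the three sets of discarded terms has squared norm at most $Ce^{-2n}$. Recall that $m\le d\le e^n$ and that $n$ exceeds a large constant.

Let $\widetilde F=F\,\Ind\{\|y\|_\infty\le L\}$. The normal tails give $\|F-\widetilde F\|^2\le Cde^{-cL^2}\le e^{-2n}$ if $C_0$ is large. We may therefore use $\widetilde F$ in place of $F$ where convenient. For $\|\re y\|_\infty\le L+1$ and $\|\im y\|_\infty<\delta$ we have $|F(y)|\le M$, where $M=e^{C\sqrt n}$. We shall also use that a function that is holomorphic and bounded by $1$ on the disc of radius $\delta$ about the midpoint of a cell differs on that cell from its Taylor polynomial of degree $l$ by at most $2^{-l}$.

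\emph{Terms (i).} Taylor approximation of $\widetilde F$ in one coordinate at a time bounds their squared norm by $mM^24^{-3n}\le Ce^{-2n}$.

\emph{Terms (ii).} Let $w_j$ be the normal components of $w$, and let $\EE_j$ and $\Var_j$ refer to $w_j$. By the Cauchy--Schwarz inequality,
\[
(\EE_lh-\EE_jh)^2\le\Var_j(h)\int w_l^2/w_j\le C\Var_j(h).
\]
Together with the Gaussian Poincar\'e inequality this gives $\Var_w(h)\le C_P\int(h')^2w$ with a constant $C_P\le C$.

For a subset $I$ of the block, let $F_I$ be the sum of the terms of $F$ whose nonconstant factors in the block are exactly those in $I$. For a subset $J$, let $\partial_J=\prod_{j\in J}\partial_j$. Applying the Poincar\'e inequality in each coordinate of $J$ gives $\sum_{I\supset J}\|F_I\|^2\le C_P^{|J|}\|\partial_JF\|^2$. Parseval's identity on a torus of radius $\delta/2$ gives
\[
\sum_J(\delta/2)^{2|J|}|\partial_JF(y)|^2\le e^{2(1+R)(\|y\|_\infty+1)} .
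\]
We integrate this with respect to $\pi$ and obtain
\[
\sum_I\Big(1+\frac{\delta^2}{4C_P}\Big)^{|I|}\|F_I\|^2\le Cd .
\]
Since $\delta^2=c_0^2/n$, the terms with $|I|>n^3$ have squared norm at most $Cde^{-cn^2}\le Ce^{-2n}$.

\emph{Terms (iii).} We may assume $m\ge p$. We first record some properties of $w$. If $s^2$ is the variance of its components, then $|w'(u)/w(u)+u/s^2|\le C$. As $L\delta\le C$, the density varies by a bounded factor on each cell. Moreover,
\begin{equation}\label{eq:decay}
w(u)\le Ce^{-c(u-v)^2}w(v)\qquad\text{whenever $v$ lies between $0$ and $u$.}
\end{equation}
By the maximality of $\mathcal B$, it follows that $mw\le Ce^a$ on the edge cells. If $C_0$ is large, it also follows that $mw\le e^{-a}$ on the outer cells.

For a function $h$ of one variable, define $\mathcal Th\in\mathcal H_0$ as follows. It equals $h(0)$ on $\mathcal B$, it is the Taylor polynomial of $h$ of degree $\lceil a\rceil$ about the midpoint on each edge cell, and it vanishes elsewhere. Let $\Pi$ be the orthogonal projection onto $\mathcal H_0$. A subscript indicates the coordinate in which an operator acts. Since $(I-\Pi)(I-\mathcal T)=I-\Pi$, the squared norm of the terms (iii) of $\widetilde F$ is at most
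\begin{equation}\label{eq:union}
\sum_{|J|=p}\Big\|\prod_{j\in J}(I-\Pi_j)\widetilde F\Big\|^2\le m^p\|\Psi\|^2,\qquad\text{where }\Psi=\prod_{j=1}^p(I-\mathcal T_j)\widetilde F .
\end{equation}
The function $\Psi$ vanishes unless $\|y\|_\infty\le L$, and $|\Psi|\le2^pM$.

If $\mathcal B$ is not empty, then $m\ge ce^a$. We can then assign to each $j\le p$ its own team of at least $m/(2p)$ of the coordinates $p+1,\dots,m$, with disjoint teams. For $v\in\mathcal B$ put $\eta(v)=(mw(v))^{-1/3}$. Call $(y_{p+1},\dots,y_m)$ \emph{good} if, for every $v\in\mathcal B$, every team has at least
\[
c(mw(v))^{2/3}\delta/p
\]
members within distance $\eta(v)\delta$ of $v$. It is enough to check this for intervals of half the length, centred on a net of $\mathcal B$ with mesh $c\delta m^{-1/3}$. Such a net has at most $e^{Cn}$ points. Each count is binomial. Its mean is at least a constant times $(mw(v))^{2/3}\delta/p$, and hence at least $e^{a/2}$. If $c$ is small, Chernoff's inequality shows that a configuration fails to be good with probability at most $\exp(Cn-ce^{a/2})$. These configurations contribute at most
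\[
(4m)^pM^2\exp(Cn-ce^{a/2})\le e^{-2n}
\]
to \eqref{eq:union}. If $\mathcal B$ is empty, we call every configuration good.

We claim that for good configurations
\begin{equation}\label{eq:product}
|\Psi(y)|\le M\prod_{j=1}^p\chi(y_j),\qquad\text{where }
\chi(u)=\begin{cases}n^C(mw(u))^{-2/3}&\text{on }\mathcal B,\\2^{-a}&\text{on edge cells},\\1&\text{on outer cells},\\0&\text{outside }[-L,L].\end{cases}
\end{equation}
Let $\|y\|_\infty\le L$. For each $j\le p$, the operator $I-\mathcal T_j$ followed by evaluation at $y_j$ is a linear functional. We bound its norm with respect to the supremum norm on a polydisc of radius $\delta$. On an outer cell it is a point evaluation and has norm $1$. On an edge cell it is a Taylor remainder and has norm at most $2^{-a}$. For $y_j\in\mathcal B$ it is the integral, over $v$ between $0$ and $y_j$, of the derivative $\partial_j$ taken at $v$.

Fix such a $v$. We let this derivative act on functions of coordinate $j$ and of those members of team $j$ that lie within $\eta(v)\delta$ of $v$. The function $F$ is symmetric in these variables and holomorphic on the polydisc of radius $\delta$ about $(v,\dots,v)$. By Lemma \ref{lem:neighbours}, the norm of the derivative on such functions is at most
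\[
\frac C\delta\Big(\frac p\delta+1\Big)(mw(v))^{-2/3}\le n^C(mw(y_j))^{-2/3},
\]
where we used \eqref{eq:decay}. For fixed values of the integration variables, the $p$ functionals act on disjoint sets of variables. Applying one of them preserves holomorphy and symmetry in the variables of the others, so their norms multiply. Each integration is over a length of at most $L$. This proves \eqref{eq:product}.

Summing the contributions of the bulk, the edge cells and the outer cells gives
\[
m\int\chi^2w\le n^C\big(e^{-a/3}+e^a4^{-a}+e^{-a}\big)\le e^{-a/4}.
\]
So the good configurations contribute at most $M^2e^{-ap/4}\le M^2e^{-3n}\le Ce^{-2n}$ to \eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
We use two elementary facts. First, the integral of a polynomial against a normal density over an interval has a closed form in terms of $\varphi$ and $\Phi$. Second, expansion in Legendre polynomials shows that a polynomial $h$ of degree at most $3n$ satisfies
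\begin{equation}\label{eq:legendre}
\sup_{\text{cell}}h^2\le(3n+1)^2\,\delta^{-1}\int_{\text{cell}}h^2\dd u .
\end{equation}

\emph{Bases and conditional expectations.} The required moments of $w$ on all cells cost $dn^C$ operations, and Gram--Schmidt orthogonalization then gives the $\psi_l$. A multi-index below an admissible one is admissible. So we can multiply out \eqref{eq:generating} one factor at a time and drop all inadmissible monomials. This evaluates $\mathbf e$ at cost $d(Kn)^C$.

By independence, the conditional expectations of the $S_\nu$ are obtained in the same way, with each $\psi_l(y_j)$ replaced by its closed-form conditional expectation. The sum over the assets $i$ of one type in \eqref{eq:premium} is a linear combination of expressions of the form $\sum_i\phi(y_i)S_\nu((y_j)_{j\ne i})$, times factors from the other blocks. We add a term $z_0\phi(y_j)$ to each factor of \eqref{eq:generating}, take the product over all assets of the type, and drop the multiples of $z_0^2$. The required sum is the coefficient of $z_0z^\nu$. Thus $\widehat D_t$ can be evaluated at cost $d(Kn)^C$.

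\emph{Sampling.} We choose a basis function $e_l$ uniformly and sample from $e_l^2\dd\pi$. The blocks are then independent, so consider the density proportional to $S_\nu^2$ on one block. By \eqref{eq:generating},
\[
S_\nu(y_1,\dots,y_m)=\sum_{\nu'\le\nu}S_{\nu'}(y_1,\dots,y_j)\,S_{\nu-\nu'}(y_{j+1},\dots,y_m).
\]
The second factors are orthogonal and have known norms. So, given $y_1,\dots,y_{j-1}$, the density of $y_j$ is $w$ times an explicit sum of at most $K$ squares of elements of $\mathcal H_1$. We select a cell, or the complement of $[-L,L]$, with its exact probability. On the complement the sum of squares is constant. On a cell we use rejection sampling with proposals from the restriction of $w$. By \eqref{eq:legendre} and the bounded ratio of the values of $w$ on a cell, $Cn^2$ proposals suffice on average. A proposal needs a binary search in a precomputed table of the normal components and one evaluation of $\Phi^{-1}$. Each coordinate therefore has expected cost $(Kn)^C$.

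\emph{The integral across the kink.} For fixed $(y_j)_{j\ne i}$, the function $h$ belongs to $\mathcal H_1$ as a function of $y_i$, and its coefficients cost $d(Kn)^C$. Since $w\ge e^{-Cn}$ on $[-L,L]$, \eqref{eq:legendre} bounds its supremum on $[-L,L]$ by $e^{Cn}$ times its norm in $L_2(w)$. Let $C'$ be a constant. With $n^C$ operations, Sturm sequences and bisection determine the sign of $h$ outside a union of subintervals of $[-L,L]$ of total length at most $e^{-C'n}$. We define $\mathcal I_ih$ by leaving these subintervals out of the integral $P_i^{1/2}(h^+)$. What remains has a closed form. If $C'$ is large, the error is at most $e^{-n}$ times the $L_2(w)$-norm of $h$. Squaring and integrating over the other coordinates gives the stated bound.

\emph{The European value.} With $\tau=T-t$,
\[
Q^\eu_t(x)=e^{-r\tau}\int_{\RR}\int_0^\infty e^u\Big(1-\prod_j\Phi\Big(\frac{u-x_j-\mu_j\tau-\beta_j\sqrt\tau\,v}{\sigma_j\sqrt\tau}\Big)\Big)\dd u\;\varphi(v)\dd v .
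\]
The conditional second moment of $\max_je^{X_j(T)}$ is at most $Cde^{2\|x\|_\infty}$. Hence restricting the integral to $u\le Cn$ and $|v|\le Cn$ changes it by at most $\frac12e^{-n}e^{2\|x\|_\infty}$. By \eqref{eq:Phi}, the integrand is holomorphic and bounded by $e^{Cn}$ within distance $c/\sqrt n$ of this rectangle, uniformly in $x$. We divide the rectangle into squares whose side is a sufficiently small constant multiple of $1/\sqrt n$. On each square we integrate the polynomial that interpolates the integrand on an equally spaced grid with $Cn$ points per direction. The total interpolation error is at most $\frac12e^{-n}$ if $C$ is large. This defines $\widehat Q_t^\eu$. It is invariant under type-preserving permutations, and one evaluation costs $dn^C$.
\end{proof}

\end{document}
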